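# Lempel–Ziv Complexity Has No Constant-Factor Estimate in One Pass and Subpolynomial Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical entropy of a data stream can be estimated in one pass and polylogarithmic space, but it ignores the order of the items. We ask whether the same can be done for its standard order-sensitive counterpart, the number $z$ of phrases in the LZ77 parse.

Our main result is that it cannot. On binary streams of length $m$, every randomized one-pass algorithm with $S\ge2$ bits of memory has approximation factor $\Omega(\log(\log m/\log S))$. Hence every constant factor requires $m^{\Omega(1)}$ bits, and polylogarithmic space forces a factor of $\Omega(\log\log m)$. The same holds for the sizes of the smallest string attractor and the smallest bidirectional macro scheme.

We also give two one-pass polylogarithmic space algorithms, for streams of known length over a polynomial alphabet. The first approximates the substring complexity within $1+\varepsilon$, and therefore $z$ within $O(\log m)$. The second approximates the LZ77 size of the *reversed* stream within $3+\varepsilon$. Thus the direction of parsing changes the space complexity exponentially.

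## 1 Introduction

Let $A=a_1\cdots a_m$ be a stream of items from $[n]=\{1,\dots,n\}$. Chakrabarti, Do Ba and Muthukrishnan [6] studied how much memory is needed to measure the information in $A$, as given by its empirical entropy. Their one-pass algorithm has a tradeoff: space $\widetilde O(m^{2\alpha})$ buys a factor of $1/\alpha$. In the worst case it therefore needs polynomial space to reach a constant factor. For empirical entropy this later proved avoidable [5]. We show that polynomial space is unavoidable when information is measured by Lempel–Ziv compression.

The LZ77 parse [19] repeatedly cuts off the shortest prefix of the remaining input that has no occurrence starting earlier in $A$. These prefixes are its *phrases*, and their number is the *Lempel–Ziv complexity* $z=z(A)$. We do not count an unfinished last phrase; counting it changes $z$ by at most one. A *$C$-approximation algorithm* for a quantity $\mu$ outputs a number in $[\mu,C\mu]$ with probability at least $2/3$.

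We prove (see Theorem 2.5) that a one-pass $C$-approximation algorithm for $z$ needs $\Omega\big(m^{2^{-O(C)}}\big)$ bits, even for $n=2$. Promising that $z$ is "not too small" helps only so much. Over a large alphabet, the promise $z\ge m/\Delta$ still leaves a lower bound of $\Omega\big(\Delta^{2^{-O(C)}}\big)$.

Two algorithms show what remains possible. Let $d_k$ be the number of distinct substrings of $A$ of length $k$, and let $\delta=\max_k d_k/k$ be the *substring complexity*. We approximate $\delta$ within $1+\varepsilon$ in one pass and polylogarithmic space (see Theorem 2.4). So the best factor for $z$ with these resources lies between $\Omega(\log\log m)$ and $O(\log m)$. We do not close this gap. With the same resources we approximate $z(a_m\cdots a_1)$ within $3+\varepsilon$, while reading the items in their original order (see Theorem 3.1).

Throughout, $m$ is known in advance and $n\le\mathrm{poly}(m)$. Space is measured in bits, $\lg$ is the binary logarithm, and $\widetilde O$ hides factors polylogarithmic in $m$.

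### 1.1 Background and Motivation

The application behind [6] is anomaly detection: worms and attacks change how random network traffic looks. For this rationale, [6] refers to Wagner and Plattner [18], who measure randomness by running a compressor on the traffic. The two notions can be far apart. A scan that cycles through a list of addresses has about the same empirical entropy as independent draws from that list, but it is far more compressible.

A monitor would therefore like to know the compressed size of a stream without storing the compressor's dictionary. Higher-order empirical entropy is no substitute, since it has no multiplicative approximation in small space [5]. Lempel–Ziv complexity looks more promising, because counts of distinct substrings determine it up to a logarithmic factor [16]. Our lower bound shows that no small one-pass summary brings this factor down to a constant.

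### 1.2 Related Work and Comparison to Our Work

The closest work is by Becker et al. [3], who study streaming estimation of the output size of dictionary compressors. They approximate $\delta$ within $1+\varepsilon$ in one pass and $\widetilde O(\sqrt m)$ space for constant $\varepsilon$, or in polylogarithmic space given random access. Theorem 2.4 achieves polylogarithmic space in one pass.

The relation between $\delta$ and $z$ is due to Raskhodnikova et al. [16], whose lower bounds concern queries rather than memory. Cormode and Muthukrishnan [8] approximate compressed size within a near-logarithmic factor by locally consistent parsing. Fischer et al. [9] compute a $(1+\varepsilon)$-approximate parse in $O(z)$ words with random access. Lower bounds for streaming compressors, such as those in [10], concern writing an encoding rather than estimating its length. We know of no earlier result that excludes all constant factors for $z$ in one pass and polylogarithmic space. Reversing a string can change $z$ by a logarithmic factor [17], so Theorems 2.5 and 3.1 are consistent.

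Our lower bound uses two standard tools: the augmented indexing problem [14, 2], and a hybrid argument over phases of a stream, as in [11]. The new ingredient is the family of streams. Our algorithms sample a position and watch for later occurrences, as in [1, 6]. They discard a sample when it recurs, as in [7], and use streaming pattern matching [15, 4]. Halving intervals to approximate an LZ77 parse appears in [9].

## 2 Estimating the Lempel–Ziv Complexity

We write $(s,t]$ for the positions $s+1,\dots,t$ and $A(s,t]$ for the string they hold. An interval is *old* if it is empty or its string has an occurrence starting earlier. Otherwise it is *new*. Subintervals of old intervals are old.

**Lemma 2.1.**

1. *$z$ is the maximum number of pairwise disjoint new intervals.*
2. *If $(0,m]$ is partitioned into $N$ intervals, each old or of length one, then $z\le N$.*
3. *$1\le\delta\le z$.*

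*Proof.* The phrases are new and disjoint. Deleting their last positions leaves only old intervals, so every new interval contains one of these $z$ positions. This proves part 1. The first occurrence of any substring is new, and a position lies in at most $k$ intervals of length $k$. Hence $d_k\le kz$, which together with $d_1\ge1$ gives part 3. In part 2, every new interval contains the last position of one of the $N$ pieces. □

### 2.1 Upper Bound

Say that $(s,t]$ has *recurred* by time $x$ if $A(s,t]=A(c,c+t-s]$ for some $c>s$ with $c+t-s\le x$. We use Karp–Rabin fingerprints [12] of $O(\log m)$ bits. We condition on the event, of probability $1-1/\mathrm{poly}(m)$, that different substrings of equal length have different fingerprints. The next lemma restates the pattern matcher of [15, 4] in the form we need.

**Lemma 2.2.** *There is a data structure of $O(\log^2m)$ bits, called a watcher, that is opened at a time $s$ and closed at a time $t>s$ not known in advance. From time $t$ on, it reports whether $(s,t]$ has recurred. It may be copied at any time.*

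*Proof.* The *checkpoints* are the powers of two below $t-s$, followed by $t-s$ itself. For each checkpoint $k$ we record the fingerprint of $P_k=A(s,s+k]$ when it is read. A candidate $c>s$ with $A(c,c+k]=P_k$ waits until time $c+k'$, where $k'\le2k$ is the next checkpoint. It is then tested against $P_{k'}$, whose fingerprint is already known.

The candidates waiting at checkpoint $k$ are all the occurrences of $P_k$ that start in some range of at most $k$ positions. By the periodicity lemma they form an arithmetic progression, and consecutive ones are separated by the same prefix of $P_k$. We store the progression, the fingerprint of that prefix, and the fingerprint of $A(0,c]$ for the first candidate $c$. Together with the fingerprint of the stream so far, this supports all tests in $O(\log m)$ bits per checkpoint. □

Both algorithms use the following sampling scheme. There are at most $m$ *trials*. Each starts at a prescribed time, runs in $\widetilde O(1)$ space, and may *expire*. When the stream ends, each trial has a score in $\{0,1\}$, which is $0$ if it expired. Expiry times and scores are determined by the stream.

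**Algorithm 1: Estimating the Total Score**

> Let $\lambda=c\,\varepsilon^{-2}\lg m$ for a large constant $c$.
> For each $p\in\{1,\frac12,\dots,2^{-\lceil\lg m\rceil}\}$ in parallel, run each trial independently with probability $p$.
> Abandon rate $p$ if more than $4\lambda$ of its trials are running at once.
> For the largest rate $p$ that remains, output $Y_p/p$, where $Y_p$ is the total score of its trials.

**Lemma 2.3.** *Let $\varepsilon\in(0,1)$. Suppose that at every time at most $V\ge1$ trials have started and not expired, where $V$ need not be known. Then Algorithm 1 uses space $\widetilde O(\varepsilon^{-2})$ and, with probability at least $1-m^{-3}$, estimates the total score to within $\varepsilon V$.*

*Proof.* The space bound is enforced by the algorithm. We may assume $V\le m$. Let $p^*$ be the smallest rate that is at least $\min\{1,\lambda/V\}$. Then $p^*V\le2\lambda$, so by Chernoff and union bounds, $p^*$ is abandoned with probability at most $(m+1)e^{-2\lambda/3}$.

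Let $\sigma\le V$ be the total score, and define each $Y_p$ as if no rate were abandoned. For $p\ge p^*$, either $p=1$ and $Y_p=\sigma$, or $pV\ge\lambda$ and
$$\Pr\big[\,|Y_p-p\sigma|>\varepsilon pV\,\big]\le2e^{-\varepsilon^2\lambda/3}.$$
A union bound over the rates finishes the proof. □

**Theorem 2.4.** *For $\varepsilon\in(0,1)$ there is a one-pass $(1+\varepsilon)$-approximation algorithm for $\delta$ in space $\widetilde O(\varepsilon^{-3})$. Consequently, there is a one-pass $O(\log m)$-approximation algorithm for $z$ in polylogarithmic space.*

*Proof.* Fix $k$. For each interval of length $k$, a trial watches the interval, expires when it recurs, and otherwise scores $1$. The total score is $d_k$. At any time, at most $k$ of these intervals are partly read. Those that are fully read and have not recurred hold distinct strings. So Lemma 2.3 applies with $V=k+d_k\le2k\delta$, and it gives $d_k/k$ to within $2\varepsilon\delta$.

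As in [3], we do this for a set of $O(\varepsilon^{-1}\log m)$ lengths in $[m]$ that meets every range $[k,(1+\varepsilon)k]$ with $k\in[m]$, and we take the largest estimate. Every substring, except possibly a suffix, extends to the right, so $d_{k+1}\ge d_k-1$. If $k$ attains $\delta$ and $k\le k'\le(1+\varepsilon)k$, then
$$\frac{d_{k'}}{k'}\ \ge\ \frac{\delta-\varepsilon}{1+\varepsilon}\ \ge\ (1-2\varepsilon)\delta .$$
The result is thus within $4\varepsilon\delta$ of $\delta$, and rescaling proves the first claim. The second follows from Lemma 2.1 and the bound $z=O(\delta\log m)$ of [16]. □

### 2.2 Lower Bound

We now prove the main result. The algorithm may know its position in the stream and may consult an unlimited random string. We charge only for the $S$ bits that it carries from one item to the next.

**Theorem 2.5.** *Let $C$ be a positive integer, and consider a randomized one-pass $C$-approximation algorithm for $z$ that uses $S$ bits on streams of length $m$. Put $M=(2S+5)^{8^{20C+2}}$.*

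1. *If the algorithm works on all binary streams, then $M>m$.*
2. *Let $\Delta\le m$. If the algorithm works on all streams over $[m]$ with $z\ge m/\Delta$, then $M>\Delta$.*

*In particular, on binary streams, $C=\Omega(\log(\log m/\log S))$ for $S\ge2$.*

The hard stream consists of a dictionary followed by $Q$ strings that we call *rays*. An *honest* ray is copied from the dictionary and costs one phrase. A *forged* ray has $g$ bits flipped and costs at least $g$ phrases.

There are two obstacles. First, the dictionary must cost only $O(Q)$ phrases, although it supports $gQ$ different forgeries. We identify each forgery by a pair consisting of a tag and a bit, and let many pairs share each tag and each bit. Second, the rays replay large parts of the dictionary, so an algorithm could check one ray against a later one. We order the rays so that, once a bit has been selected for possible flipping, its true value is never replayed.

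We need one standard fact about augmented indexing.

**Lemma 2.6.** *Let $x\in\{0,1\}^K$ and $e\in[K]$ be uniform and independent, and let $W$ be a function of $x$ with at most $2^S$ values. The statistical distance between $(W,e,x_{<e},x_e)$ and $(W,e,x_{<e},1-x_e)$ is at most $\sqrt{2S/K}$.*

*Proof.* Let $p=\Pr[x_e=1\mid W,e,x_{<e}]$. The distance equals $\mathrm E|2p-1|$. With $h$ the binary entropy function, the chain rule gives
$$\mathrm E[1-h(p)]=\frac{K-H(x\mid W)}{K}\le \frac SK .$$
Pinsker's inequality gives $(2p-1)^2\le2(1-h(p))$. Now apply Jensen's inequality. □

**Parameters.** Let $g=20C+1$ and $R=2S+5$. For $j\in[g]$, let $K_j=R^{8^j}$. Let $L_j=K_j^2$ for $j<g$, and let $L_g\ge K_g^2$ be an integer to be chosen later. Put
$$P=K_1\cdots K_g,\qquad Q=L_1\cdots L_g .$$
Since $8+\dots+8^{j-1}=(8^j-8)/7$, we have
$$K_1\cdots K_{j-1}\le K_j^{1/7}\qquad\text{and}\qquad P^7=M/R^8. \tag{1}$$

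**The dictionary.** Below, $f_i$ ranges over $[K_i]$ and $u_i$ over $[L_i]$. At level $j\in[g]$, an *address* is a tuple $a=(f_1,u_1,\dots,f_{j-1},u_{j-1})$ and a *label* is a tuple $\ell=(u_{j+1},\dots,u_g)$. Neither contains $u_j$. Each address $a$ of level $j$ has an independent uniform *secret* $x^a\in\{0,1\}^{K_j}$.

The alphabet consists of $0$, $1$ and *tags*, which we write in angle brackets. Tags with different indices are different symbols. For each address and label of the same level we define a string $Z(a\mid\ell)$, called a *zone*. At level $g$, let $Z(a\mid\emptyset)=x^a$. At level $j<g$, write $\ell=(u_{j+1},\ell')$ and let
$$Z(a\mid\ell)=\prod_{f=1}^{K_j}\Big(\,x^a_f\ \ \langle a,f\mid\ell\rangle\ \prod_{u=1}^{L_j}Z(a,f,u\mid\ell')\Big), \tag{2}$$
where products denote concatenation.

A tag in (2), together with the $L_j$ zones that follow it, is an *entry*. These zones form the entry's *body*. The body is indexed by $(a,f,\ell')$, so it is shared by entries that differ only in $u_{j+1}$.

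For each $\mathbf u=(u_1,\dots,u_g)$ there is also a *top entry*
$$E(\mathbf u)=\langle\mathbf u\rangle\ Z(\emptyset\mid u_2,\dots,u_g),$$
whose body is a single zone. The dictionary is the concatenation of the $Q$ top entries in a fixed order. When (2) is fully unfolded, each top entry contains exactly one zone for each address, and these zones begin in lexicographic order of their addresses.

**The rays.** A *phase* of level $j$ is a tuple $\pi=(u_1,\dots,u_{j-1})$. Each phase has an independent uniform *offset* $e_\pi\in[K_j]$. Given $\mathbf u$, let $e_j$ be the offset of $(u_1,\dots,u_{j-1})$, and let
$$a_j(\mathbf u)=(e_1,u_1,\dots,e_{j-1},u_{j-1}).$$

The *$j$th probe* of $\mathbf u$ is the position in $E(\mathbf u)$ that holds bit $e_j$ of the secret with address $a_j(\mathbf u)$. The *$j$th anchor* is the tag of the entry whose body has that zone as one of its constituents. For $j=1$ the anchor is $\langle\mathbf u\rangle$. For $j>1$ it is
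$$\langle a_{j-1}(\mathbf u),\,e_{j-1}\mid u_j,\dots,u_g\rangle, \tag{3}$$
and it comes immediately after probe $j-1$. This tag determines every coordinate of $\mathbf u$ except $u_{j-1}$. The $j$th probe lies in zone number $u_{j-1}$ of the tag's body.

The *ray* of $\mathbf u$ is the prefix of $E(\mathbf u)$ that ends at the $g$th probe. Let $F$ be a set of phases. The stream $A_F$ consists of the dictionary followed by the $Q$ rays in **decreasing** lexicographic order of $\mathbf u$. In it, the $j$th probe of ray $\mathbf u$ is flipped exactly when $(u_1,\dots,u_{j-1})\in F$. We call $A_F$ *honest* if $F$ is empty and *forged* if $F$ contains all phases.

Let $n_j$ be the length of a zone of level $j$. Then $n_g+1\le K_g^3$, and for $j<g$,
$$n_j+1=K_j^3n_{j+1}+2K_j+1\le K_j^3(n_{j+1}+1).$$
So a top entry has length at most $P^3$, and
$$|A_F|\le2QP^3. \tag{4}$$

**Lemma 2.7.** *There are at most $2Q$ tags. Every honest stream can be partitioned into at most $3Q$ single positions and at most $3Q$ old intervals.*

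*Proof.* There are $QK_1\cdots K_{j-1}/L_j$ address–label pairs of level $j$. Each of the corresponding zones has $K_j$ bits of its own secret. By (1), the total number of such bits is at most
$$\sum_{j=1}^g Q\,\frac{K_1\cdots K_j}{L_j}\ \le\ Q\sum_{j=1}^gK_j^{-6/7}\ \le\ Q .$$
Each tag in (2) follows one of these bits. Adding the $Q$ top tags gives at most $2Q$ tags.

Parse the dictionary from left to right. On reaching an entry, make its tag a single piece. If a body with the same index has appeared before, make the body one old piece. Otherwise expand each of its zones: make the zone's own bits single pieces, and treat its entries recursively.

Each body is expanded at most once, and each zone is a constituent of exactly one body. Hence each tag, and each bit counted above, becomes a single piece at most once. This gives at most $3Q$ single pieces, and at most one old piece for each of the at most $2Q$ tags. Finally, each of the $Q$ rays is old, because it is a prefix of a top entry. □

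**Lemma 2.8.** *Every forged stream has $gQ$ disjoint intervals whose strings occur only once.*

*Proof.* For each $\mathbf u$ and $j$, take the interval of ray $\mathbf u$ from its $j$th anchor through its $j$th probe. These intervals are disjoint. Fix one, with string $w$, and let $E$ be the entry whose tag begins $w$. Then $w$ agrees with $E$ in its first $|w|-1$ symbols and disagrees in the last.

Every occurrence of $w$ starts with this tag. An occurrence of the tag either begins a complete unaltered copy of $E$, or is the $j$th anchor of some ray $\mathbf v$. In the first case $w$ does not occur there.

In the second case, the text first departs from $E$ at the $j$th probe of $\mathbf v$. For $w$ to occur, this probe must be at position $|w|$ of $E$. If $j=1$, the tag alone forces $\mathbf v=\mathbf u$. If $j>1$, the position of the probe forces $v_{j-1}=u_{j-1}$, and the tag (3) forces all other coordinates. □

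**Lemma 2.9.** *For any one-pass algorithm with $S$ bits, the outputs on a random honest stream and on a random forged stream have statistical distance at most $1/4$. This remains true if symbols are replaced by fixed codewords of equal length and the stream is padded to a fixed length with a fixed symbol.*

*Proof.* We add the phases to $F$ one at a time. Consider the step that adds a phase $\pi=(u_1,\dots,u_{j-1})$. Fix the algorithm's random string and every offset except $e=e_\pi$. This fixes the address $a=a_j(\mathbf u)$ shared by all $\mathbf u$ that extend $\pi$. Fix every secret except $x=x^a$. Then $x$ and $e$ are still uniform and independent.

The rays that extend $\pi$ are consecutive. Cut the stream just before the first of them. Only these rays use $e$, so the part before the cut depends on $x$ alone. Its length is fixed, and it is the same whether or not $\pi\in F$. The memory state $W$ at the cut is therefore a function of $x$.

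We claim that the part after the cut is a function of $(e,x_{<e},y)$, where $y=x_e$ if $\pi\notin F$ and $y=1-x_e$ otherwise. There are two kinds of rays to consider.

- A ray that extends $\pi$ enters the zone with address $a$, shows $x_1,\dots,x_{e-1},y$, and ends before the next bit of $x$.
- A later ray $\mathbf v$ first differs from $\pi$ in some coordinate $i<j$, where $v_i<u_i$. Its first $i$ offsets are the ones that appear in $a$. So it ends inside zone $v_i$ of a body, whereas in its top entry the zone with address $a$ lies within zone $u_i$ of that same body. It shows no bit of $x$.

Everything else after the cut, including the amount of padding, is determined by $e$ and the fixed data. This proves the claim. By Lemma 2.6, the step changes the output distribution by at most $\sqrt{2S/K_j}\le\sqrt{R/K_j}$. The same bound holds after averaging over the fixed data.

By (1), the number of phases of level $j$ is $L_1\cdots L_{j-1}\le K_j^{2/7}$. The total distance is thus at most
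$$\sum_{j=1}^gR^{1/2}K_j^{-3/14}\ \le\ \sum_{j\ge1}R^{-j}\ \le\ \frac14,$$
where we used $\frac12-\frac3{14}8^j\le-j$ and $R\ge5$. □

*Proof of Theorem 2.5.* For part 1, suppose that $m\ge M$. Take $L_g=K_g^2$, so that $Q=P^2$. Number the symbols $1,\dots,N$, where $N\le2Q+2$, and encode symbol $i$ as
$$1\,0^i\,1^{N+1-i}.$$
All codewords have length $N+2\le3P^2$. By (4) and (1), the encoded stream has length at most $6P^7\le M$. Pad it with ones to length $m$.

Old intervals stay old under this encoding. A single codeword splits into at most five pieces that are old or of length one, since a run without its first position is old. The padding is also old. Lemmas 2.7 and 2.1 now give
$$z\le15Q+3Q+1\le20Q\qquad\text{for every honest stream.}$$

The pattern $10$ occurs only at the start of a codeword. Hence the encoding of a string that occurs once also occurs once, and its interval is new. Lemmas 2.8 and 2.1 give
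$$z\ge gQ>20CQ\qquad\text{for every forged stream.}$$

So the output is at most $20CQ$ with probability at least $2/3$ on honest streams, and with probability at most $1/3$ on forged streams. This contradicts Lemma 2.9.

For part 2, suppose that $m\ge\Delta\ge M$. Let $L_g$ be the largest integer for which $2QP^3\le m$. Since $2P^5\le M$, we have $L_g\ge K_g^2$. By maximality, $m\le4QP^3\le\Delta Q$.

Use no encoding, and pad to length $m$ with one additional symbol. The alphabet has size at most $2Q+3\le m$. The $Q$ top tags are distinct, so every stream has $z\ge Q\ge m/\Delta$. Honest streams have $z\le6Q+2\le20Q$, and forged streams have $z\ge gQ$. The same contradiction follows. □

A *string attractor* [13] is a set of positions that meets some occurrence of every substring. Let $\gamma$ be the least size of one. Let $b$ be the least number of phrases in a *bidirectional macro scheme*, a parse that may copy from either direction as long as it can be decoded.

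**Corollary 2.10.** *Let $\mu$ be any function of strings with $\gamma/c\le\mu\le cz$ for a constant $c$. On binary streams, a one-pass algorithm for $\mu$ with $S\ge2$ bits has approximation factor $\Omega(\log(\log m/\log S))$. This applies to $\mu=\gamma$ and to $\mu=b$.*

*Proof.* An attractor must meet each interval of Lemma 2.8, so encoded forged streams have $\gamma\ge gQ$. Repeat the proof of part 1 with $g=\lfloor20c^2C\rfloor+1$ and $M=R^{8^{g+1}}$. The last positions of the phrases form an attractor, so $\gamma\le z$. The LZ77 parse yields a macro scheme, so $b=O(z)$. Finally, $\gamma=O(b)$ by [13]. □

## 3 Estimating the Complexity of the Reversed Stream

Let $z^R=z(a_m\cdots a_1)$. This is the size of an equally valid encoding of $A$, in which phrases copy from the right. Its streaming complexity is very different.

**Theorem 3.1.** *For $\varepsilon\in(0,1)$ there is a $(3+\varepsilon)$-approximation algorithm for $z^R$ that makes one pass over $a_1,\dots,a_m$ and uses space $\widetilde O(\varepsilon^{-2})$.*

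Call a nonempty interval *final* if it never recurs. By symmetry, Lemma 2.1 holds for $z^R$ with "final" in place of "new". In particular, $\delta\le z^R$.

Build a binary tree on $(0,m]$ by cutting each interval of length at least two at its interior point divisible by the highest power of two. The depth is at most $\lceil\lg m\rceil$. Every node that does not end at $m$ has the form $(ik,(i+1)k]$, with $k$ a power of two. The following procedure defines the quantity that we will estimate. It starts at the root with frame $(0,m]$.

**Algorithm 2: Visiting a Node $v=(l,r]$ with Frame $(s,t]\supseteq v$**

> If $v$ is a leaf or is not final, stop. Otherwise let $c$ be its cut point.
> If $(s,c]$ and $(c,t]$ are both final, then $v$ *splits*. Visit the left child with frame $(s,c]$ and the right child with frame $(c,t]$.
> If only $(s,c]$ is final, visit the left child with frame $(s,t]$.
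> If only $(c,t]$ is final, visit the right child with frame $(s,t]$.
> If neither is final, stop.

**Lemma 3.2.** *If $N-1$ nodes split, then $N\le z^R\le3N$.*

*Proof.* By induction, at every visit the frame $(s,t]$ is final, while $(s,l]$ and $(r,t]$ are not. The $N$ frames at which the procedure stops partition $(0,m]$, so $N\le z^R$.

Each of these frames divides into at most three pieces that are not final or have length one. If the procedure stopped in its first line, the pieces are $(s,l]$, $v$ and $(r,t]$. Otherwise they are $(s,c]$ and $(c,t]$. Lemma 2.1 gives $z^R\le3N$. □

*Proof of Theorem 3.1.* We use one trial for each internal node $v=(l,r]$. It starts at time $l$, expires when $v$ recurs, and scores $1$ if $v$ splits. A node that recurs does not split, as Lemma 2.3 requires.

Let $B(v)$ consist of $0$, $m$, and the cut points of $v$ and its ancestors. Whether $v$ splits depends only on which intervals with endpoints in $B(v)$ are final. The trial therefore keeps a watcher for each of these $O(\log^2m)$ intervals.

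Some of these watchers must be opened before the trial starts. Let $\Lambda_x$ be the set of left ends of the nodes that contain position $x+1$. At time $x$, a background process holds an open watcher for each point of $\Lambda_x$ and a closed watcher for each pair of its points. It can maintain these by copying, because $\Lambda_x\subseteq\Lambda_{x-1}\cup\{x\}$. Every point of $B(v)$ that is at most $l$ lies in $\Lambda_l$. So the trial copies the watchers it needs when it starts, and creates the rest itself.

It remains to bound the number of trials running at a time $x$. Only $O(\log m)$ nodes are partly read or end at $m$. Among the other running nodes of length $k$, all but two have $l\ge k$ and $l+2k\le x$. Each such node is contained in the $k$ intervals $(s,s+2k]$ with $l-k<s\le l$. These intervals are different for different nodes, and none has recurred by time $x$. They therefore hold distinct strings. This leaves at most $d_{2k}/k+2\le2\delta+2$ nodes for each $k$.

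Hence $V=O(\delta\log m)=O(N\log m)$. Apply Lemma 2.3 with accuracy $c'\varepsilon/\lg m$ for a small constant $c'$, and add one to the result. This gives an estimate $\hat N$ with $|\hat N-N|\le\varepsilon N/10$. By Lemma 3.2, the output $3\hat N/(1-\varepsilon/10)$ lies between $z^R$ and $(3+\varepsilon)z^R$. □

## 4 Conclusions

Unlike empirical entropy, LZ77 size cannot be estimated to any constant factor in one pass and subpolynomial space. The obstacle is that its phrases refer to the past. When they refer to the future instead, sampling in the style of [6] gives a constant factor in polylogarithmic space.

Two questions remain open. Where between $\log\log m$ and $\log m$ is the best one-pass factor in polylogarithmic space? And does space $m^\alpha$ suffice for some constant factor, for every fixed $\alpha>0$? Theorem 2.5 shows that such a constant would have to be $\Omega(\log(1/\alpha))$.
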